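# Recovering the Spot Covariation Path of Asset Prices and Its Jumps – Minimax Rates and Optimal Detection Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the entire path of the spot covariance matrix, including its jumps, from about $n$ noisy and non-synchronous prices per asset. Noise and sampling are exogenous, and prices may have jumps of finite variation. A penalized segmentation of block-wise covariance estimates is consistent in the Skorokhod metric for every adapted càdlàg covariance process. For semi-martingale covariances with bounded characteristics and jump activity at most $\beta<2$, we determine the minimax rate, including its logarithmic factor. It is $n^{-1/8}\sqrt{\log n}$ for $\beta\le1$ and $(n^{-1/2}\log n)^{1/(2+2\beta)}$ for $\beta>1$, and the estimator attains it without knowing $\beta$. The second rate cannot be improved even in a single, fully known stable-driven model. We also determine how quickly a covariance jump can be detected in real time. With non-degenerate covariances, stationary noise and continuous sampling intensities, a delay of $2n^{-1/2}\log n/D$ is attainable up to any factor exceeding one, where $D$ is an explicit matrix divergence. Under Gaussian noise no smaller constant is possible.

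## 1 Introduction

Intraday covariances react sharply to news. Bibinger, Hautsch, Malec and Reiss (2019), henceforth BHMR, report that the median correlation among liquid Nasdaq stocks rose from about 0.2 to 0.7 after a false news message in April 2013. The price disturbance lasted a few minutes, whereas their smoothing windows average about 80 minutes. Their limit theory allows for volatility jumps because a window shrinking to a fixed time eventually avoids the large ones. It therefore does not describe the estimator at such events. In this paper, we ask how accurately the whole covariance path can be reconstructed, jumps included, and how soon a jump can be noticed.

Two strands of literature bear on these questions. The first concerns spot estimation under noise. Munk and Schmidt-Hieber (2010), Reiß (2011) and Hoffmann, Munk and Schmidt-Hieber (2012) study optimal rates. BHMR and Figueroa-López and Wu (2020) prove pointwise central limit theorems. For semi-martingale volatility the benchmark error is $n^{-1/8}$. Pointwise and integrated losses, however, hardly penalize an estimator that smears a jump or misses a short episode. Jacod, Li and Liao (2021) develop uniform inference in the absence of noise.

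The second strand concerns volatility jumps. Jacod and Todorov (2010) and, under noise, Bibinger and Winkelmann (2018) examine volatility at the times of price jumps. Bibinger, Jirak and Vetter (2017) and, under noise, Bibinger and Madensoy (2019) test for and locate a break in a univariate volatility that is otherwise regular. Yet the VIX-based evidence of Todorov and Tauchen (2011) points to volatility jumps of infinite variation, so that breaks need not be isolated.

We are not aware of earlier minimax rates for such paths in a metric that respects jumps, or of a sharp detection delay for covariance jumps under noise. We make three contributions.

First, we prove an oracle inequality in the Skorokhod metric for every bounded, adapted càdlàg covariance process (Theorem 1). It requires no smoothness and allows leverage effects, price jumps of finite variation, and exogenous noise with local serial and cross-sectional dependence. All covariance jumps above the error level are recovered simultaneously in size and location.

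Second, we find the minimax rate over semi-martingale covariances with bounded characteristics and jump activity at most $\beta<2$ (Theorem 2). The pointwise exponent $1/8$ carries over to the path if and only if $\beta\le1$, the boundary between jumps of finite and infinite variation. Beyond it the exponent is $1/(4+4\beta)$. Over the full semi-martingale class admitted by BHMR, it falls to $1/12$.

Third, under the sampling and noise conditions of BHMR, we construct monitoring rules that need no knowledge of the covariances or noise levels (Theorem 3). For Gaussian noise their delay is optimal up to a factor arbitrarily close to one.

The estimator combines two known devices. Its block-wise inputs are products of pre-averaged returns (Jacod et al., 2009; Christensen, Kinnebrock and Podolskij, 2010), with flat-top weights to remove dependent noise as in Varneskov (2016). Its windows are selected by jump-penalized least squares (Yao, 1988). The closest work on this second step is Boysen et al. (2009), who prove Skorokhod consistency in regression with independent errors. Our rates rest on a quantitative bound valid for every càdlàg function. The lower bounds use Ingster's second-moment method for mixtures (Ingster and Suslina, 2003) and the change-of-measure argument of Lai (1998).

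Section 2 explains the rates informally. Section 3 presents the estimator and its theory, and Section 4 treats real-time detection. Section 5 concludes. All proofs are in the Appendix.

## 2 Covariance Jumps and the Resolution of Noisy Data

This section is heuristic and is not used in the proofs. Under noise, an interval of length $\ell$ holds about $\ell\sqrt n$ effective observations. An excursion of the covariance with height $x$ and duration $\ell$, at an unknown time, is therefore invisible when
$$x^2\ell\lesssim h_n\approx n^{-1/2}\log n .$$
The accuracy of path recovery is set by the highest invisible excursion that occurs during the day.

A Brownian component produces excursions with $x^2\approx\ell\log n$ somewhere, which gives $x\approx n^{-1/8}\sqrt{\log n}$. Jumps of activity $\beta$ exceed size $x$ at rate $x^{-\beta}$. Two of them, with opposite signs, will occur within a distance $\ell\approx x^{2\beta}$. This gives $x\approx h_n^{1/(2+2\beta)}$, which dominates exactly when $\beta>1$. A fixed time is almost never close to such a pair, so pointwise theory does not register the effect.

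## 3 Estimation of the Covariance Path

### 3.1 Model and Assumptions

Let $X$ be a $d$-dimensional log-price process on $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$, with $d$ fixed. We observe
$$Y_i^{(p)}=X^{(p)}_{t_i^{(p)}}+\epsilon_i^{(p)},\qquad i=0,\dots,n_p,\quad p=1,\dots,d .$$
The parameter $n\to\infty$ measures the sampling frequency, $|\cdot|$ is the Euclidean or Frobenius norm, and $L\geq 1$ is a constant.

**Assumption 1.** We have
$$X_t=X_0+\int_0^t\alpha_s\,ds+\int_0^t\sigma_s\,dB_s+J_t .$$
The process $\Sigma=\sigma\sigma^\top$ is adapted and càdlàg, and $|\alpha_t|,|\Sigma_t|\le L$. The process $J$ is the sum of its jumps, whose compensator $\Lambda_t(dx)\,dt$ satisfies $\int(|x|\wedge1)\Lambda_t(dx)\le L$.

**Assumption 2.** The noise is independent of $\mathcal F_1$, centered, and has eighth moments at most $L$. It has a dependency graph of degree at most $L$ whose edges join only observations at most $n^{-3/4}$ apart in time.

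A dependency graph means that two disjoint sets of noise variables are independent whenever no edge connects them. Edges may join different assets.

**Assumption 3.** The times $0=t_0^{(p)}<\dots<t_{n_p}^{(p)}=1$ are deterministic, with durations at most $Ln^{-1}\log n$. For each asset, the squares of the durations meeting any interval of length $n^{-1/2}$ sum to at most $Ln^{-3/2}$.

This covers quantile sampling with densities bounded away from zero and, by conditioning, independent Poisson sampling.

Jump times cannot be estimated exactly, so uniform convergence is too much to ask. We use the Skorokhod metric
$$d_S(f,g)=\inf_\lambda\max\Big\{\sup_t|\lambda(t)-t|,\ \sup_{t<1}|f(\lambda(t))-g(t)|\Big\},$$
where $\lambda$ ranges over the *time changes*, that is, the increasing homeomorphisms of $[0,1]$. Write $\operatorname{osc}(f;I)=\sup_{s,t\in I}|f(s)-f(t)|$ and
$$w'_f(b)=\inf\max_i\operatorname{osc}\big(f;[s_{i-1},s_i)\big),$$
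where the infimum is over partitions of $[0,1)$ into cells of length at least $b$. For every càdlàg $f$ we have $w'_f(b)\to0$ as $b\to0$ (Billingsley, 1999, Section 12).

The next assumption is needed only for rates.

**Assumption 4($\beta$),** $0<\beta\le2$. We have $\Sigma_t=\Phi(Z_t)$ with $\Phi$ $L$-Lipschitz and $Z=V+M^c+M^d$ of dimension at most $L$, where:

- $|V_t-V_s|\le L|t-s|^{1/2}$;
- $M^c$ is a continuous martingale whose coordinates have quadratic variations growing at rate at most $L$;
- $M^d$ is a purely discontinuous martingale with jumps bounded by $L$ and jump compensator $\nu_t(dy)\,dt$, such that
$$\int(|y|^2\wedge x^2)\,\nu_t(dy)\le Lx^{2-\beta},\qquad 0<x\le1 .$$

The last condition holds for $\beta$-stable small jumps and whenever $\int|y|^\beta\nu_t(dy)\le L$. The term $V$ accommodates drift and intraday periodicity. After localization, the volatility model of BHMR with smoothness $1/2$ satisfies Assumption 4(2).

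### 3.2 Penalized Segmentation of Block-Wise Estimates

Put $h=h_n=1/\lceil\sqrt n/\log n\rceil$, which is of the order of the block length in BHMR. Let $\delta=h/\lceil\log n\rceil\sim n^{-1/2}$. With the tent functions $\varphi_m(t)=(1-|t/\delta-m|)_+$, define
$$U_m=\Big(\sum_{i}\varphi_m(t_i^{(p)})\big(Y_i^{(p)}-Y_{i-1}^{(p)}\big)\Big)_{p\le d},\qquad \bar U_m=\sum_{|j|\le2}U_{m+j}.$$
The estimate on block $k$ is
$$\tilde\Sigma_k=\frac1{2h}\sum_{m:\ m\delta\in[kh,(k+1)h)}\big(U_m\bar U_m^\top+\bar U_mU_m^\top\big),\tag{1}$$
where only $4\le m\le\delta^{-1}-4$ are used. The weight function of $\bar U_m$ equals one around the support of $\varphi_m$. The two factors thus contain independent noise variables, and no bias correction is needed.

For $t\in[kh,(k+1)h)$, let $y(t)$ be the projection of $\tilde\Sigma_k$ onto the ball $\{|A|\le T\}$. Given a penalty $\Gamma$, define
$$\hat\Sigma\in\arg\min_g\Big\{\int_0^1|y(t)-g(t)|^2dt+\Gamma\cdot\#\{\text{pieces of }g\}\Big\},\tag{2}$$
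where $g$ ranges over right-continuous step functions with breaks in $h\mathbb Z$. On each piece, $\hat\Sigma$ is an average of block-wise estimates, as in BHMR. Here the data choose the windows.

### 3.3 Oracle Inequality and Minimax Rates

**Theorem 1.** *There are constants $T_0,K_0$, depending only on $L$ and $d$, with the following property. Let $T\ge T_0$ and $\Gamma\ge K_0T^2h_n$. With probability tending to one, uniformly under Assumptions 1–3, both statements below hold.*

*(i) For every $b\in(0,1]$, with $r(b)=w'_\Sigma(b)+\sqrt{\Gamma/b}$, there is a time change $\lambda$ such that*
$$\sup_t|\lambda(t)-t|\le b,\qquad\sup_{t<1}|\hat\Sigma_{\lambda(t)}-\Sigma_t|\le150\,r(b),\tag{3}$$
$$|\lambda(t)-t|\le\frac{11\,\Gamma}{|\Delta\Sigma_t|^2}\quad\text{for all $t\in(0,1)$ with }|\Delta\Sigma_t|\ge400\,r(b).\tag{4}$$

*(ii) Whenever $[s-b,s+b]\subset[0,1]$,*
$$|\hat\Sigma_s-\Sigma_s|\le150\big(\operatorname{osc}(\Sigma;[s-b,s+b])+\sqrt{\Gamma/b}\big).$$

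By (3), the jumps of $\hat\Sigma\circ\lambda$ and $\Sigma$ differ by at most $300\,r(b)$ everywhere. Large jumps are therefore neither missed, nor split, nor invented. For $\Gamma\asymp h_n$, (4) dates a jump of fixed size to within $O(n^{-1/2}\log n)$. A rate-optimal smoothing window has the much greater length $n^{-1/4}$.

**Corollary 1.** *Grant Assumptions 1–3, with the bounds in Assumption 1 required only locally. If $T\to\infty$, $\Gamma\to0$ and $\Gamma/(T^2h_n)\to\infty$, then $d_S(\hat\Sigma,\Sigma)\to0$ in probability.*

Every Skorokhod-continuous functional is thus estimated consistently by substitution. Examples are the largest covariance jump and, if variances stay away from zero, the peak correlation of the day.

Let $\mathcal P_\beta$ be the class of models satisfying Assumptions 1–3 and 4($\beta$), and put
$$r_n(\beta)=\begin{cases}n^{-1/8}\sqrt{\log n},&0<\beta\le1,\\[2pt](n^{-1/2}\log n)^{1/(2+2\beta)},&1<\beta\le2 .\end{cases}$$

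**Theorem 2.** *(i) Fix $T\ge T_0$ and $K\ge K_0T^2$, and let $\Gamma=Kh_n$. For every $\beta\in(0,2]$,*
$$\lim_{C\to\infty}\limsup_{n\to\infty}\sup_{\mathcal P_\beta}\mathbb P\big(d_S(\hat\Sigma,\Sigma)>Cr_n(\beta)\big)=0 .$$
*At each fixed $s\in(0,1)$ the same estimator has error $O_{\mathbb P}(n^{-1/8}(\log n)^{1/4})$.*

*(ii) Let $\beta\in(0,2)$ and let $L$ be sufficiently large, depending on $\beta$ and $d$. There is $c>0$ such that*
$$\liminf_{n\to\infty}\inf_{\check\Sigma}\sup_{\mathcal P_\beta}\mathbb P\big(d_S(\check\Sigma,\Sigma)>cr_n(\beta)\big)>0,$$
*where the infimum is over all estimators.*

*(iii) For $\beta\in(1,2)$, the bound in (ii) holds without the supremum in the following model. There is one asset, without drift or price jumps, observed at times $i/n$ with independent $N(0,1)$ noise. Its variance is $\Sigma=2+\tanh Z$, where $Z$ is a symmetric pure-jump Lévy process, independent of $B$, with Lévy measure $|y|^{-1-\beta}\mathbb 1_{\{|y|\le1\}}dy$.*

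Part (iii) shows that the slower rate is a feature of an ordinary volatility model, even for a statistician who knows that model. Letting $\beta\uparrow2$ shows that no exponent larger than $1/12$ is valid for all semi-martingale covariances with bounded characteristics.

The jump activity of the latent covariance can itself be estimated from noisy prices. Let $N(x)$ and $\hat N(x)$ count the jumps of $\Sigma$ and $\hat\Sigma$ with norm greater than $x$.

**Corollary 2.** *In the setting of Theorem 2(i) with $\beta=2$, let $x_n=n^{-1/13}$. On the event that $\log(1+N(x))/\log(1/x)\to\beta_0$ as $x\downarrow0$,*
$$\frac{\log(1+\hat N(x_n))}{\log(1/x_n)}\to\beta_0\quad\text{in probability.}$$

### 3.4 Choice of the Truncation Level and the Penalty

The rate-optimal inputs depend only on $L$ and $d$. They do not depend on $\beta$ or on the number of jumps. The choice $T=(\log n)^{1/4}$ and $\Gamma=h_n\log n$ satisfies Corollary 1 and requires no bound at all.

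Dynamic programming solves (2) in $O(h_n^{-2})$ operations, which is $O(n)$. Projecting the fitted values onto the positive semi-definite matrices preserves (3), because the projection is a contraction.

## 4 Real-Time Detection of Covariance Jumps

Market surveillance can use only past observations. To obtain the exact constant in the detection delay, we adopt sampling and noise conditions of the type used in BHMR.

**Assumption 5.** The times are $t_i^{(p)}=F_p^{-1}(i/n_p)$, where $F_p$ has a continuous positive density on $[0,1]$ and $n/n_p\to c_p\in(0,\infty)$. The noise sequences are mutually independent, $R$-dependent and covariance stationary, with long-run variances $\eta_p$. The eigenvalues of $\Sigma_t$ and of
$$H_t=\operatorname{diag}\big((\eta_pc_p/F_p'(t))^{1/2}\big)_{p\le d}$$
lie in $[1/L,L]$.

For positive definite matrices $A_0,A_1$, put $R_i=(H^{-1}A_iH^{-1})^{1/2}$ and
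$$D(A_0,A_1;H)=\operatorname{tr}\big[(R_1-R_0)R_0^{-1}(R_1-R_0)\big].\tag{5}$$
At a jump time $\tau$ write $D_\tau=D(\Sigma_{\tau-},\Sigma_\tau;H_\tau)$.

**Theorem 3.** *Let $a>0$ and $\varepsilon\in(0,1)$.*

*(i) There are constants $a',C>0$ and a monitoring rule, depending only on $(n,a,\varepsilon,L,d)$ and using only past observations, with the following property. Under Assumptions 1, 2 and 5, with probability tending to one:*

- *every $\tau\in(0,1)$ with $|\Delta\Sigma_\tau|\ge a$ is followed by an alarm within time $(1+\varepsilon)\,2h_n/D_\tau$;*
- *every alarm is preceded, within time $Ch_n\log n$, by a jump of $\Sigma$ of norm at least $a'$.*

*(ii) Grant Assumption 5 with serially independent Gaussian noise, and let $X_0=0$, $\alpha=0$ and $J=0$. Let $\Sigma$ jump from a known matrix $A_0$ to a known matrix $A_1\ne A_0$ at an independent, uniformly distributed time $\tau$. Every sequence of stopping times $\vartheta_n$ of the observations satisfies*
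$$\mathbb P\big(\tau\le\vartheta_n\le\tau+(1-\varepsilon)\,2h_n/D_\tau\big)\to0 .$$

By (i), continuous stochastic volatility and price jumps asymptotically cause no alarms. By (ii), the first alarm of any rule is asymptotically either premature or no earlier than the stated delay.

As an example, take two assets with common volatility $\sigma$ and $H=\sqrt\eta\,I$. If their correlation jumps from 0.2 to 0.7, then $D\approx0.174\,\sigma/\sqrt\eta$. The optimal delay is about $11.5\,(\sqrt\eta/\sigma)\,h_n$.

## 5 Conclusions

Noisy, non-synchronous prices determine the spot covariance path together with its jumps. For semi-martingale covariances, the pointwise rate extends to the whole path up to a logarithm precisely when the jump activity is at most one. More active jumps create short excursions that no method can resolve. In real time, the optimal delay under Gaussian noise is an explicit multiple of $n^{-1/2}\log n$.

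These results are asymptotic. We have not calibrated the inputs on data, and the monitoring rule rests on a compactness argument. We do not claim that the logarithm in (4), or the one in $r_n(2)$, is sharp. Endogenous noise or sampling and price jumps of infinite variation are not covered.

## Appendix: Proofs

Constants $c,C>0$ may change from line to line and do not depend on $n$. "With high probability" means with probability tending to one.

### A.1 A Bound on All Intervals

**Lemma 1.** *Under Assumptions 1–3 there are $T_0\geq 1$ and $C$, depending only on $L$ and $d$, such that with high probability, uniformly in the model,*
$$\Big|\int_I(y(t)-\Sigma_t)\,dt\Big|\le CT\sqrt{h|I|}\quad\text{for all intervals }I\subset[0,1]\text{ and all }T\ge T_0 .$$

*Proof. Step 1: continuous prices.* Suppose $J=0$. By the second condition in Assumption 3 and summation by parts, the noise part of a coordinate of $U_m/\sqrt\delta$ or $\bar U_m/\sqrt\delta$ has the form $\sum_i a_i\epsilon_i$ with
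$$|a_i|\le C\delta^{-3/2}\Delta_i,\qquad\sum_i a_i^2\le C,$$
where $\Delta_i=t_{i+1}-t_i$.

Replace $\epsilon_i$ by zero if $\delta^{-3/2}\Delta_i|\epsilon_i|>n^{-1/10}$. The probability that any replacement occurs is at most
$$Cn^{6+4/5}\sum_i\Delta_i^8\le Cn^{-1/5}(\log n)^7\to0 .$$
The same moment bound shows that truncation changes the mean of each sum by $O(n^{-1/2})$. After truncation, each coordinate of $U_m/\sqrt\delta$ and $\bar U_m/\sqrt\delta$ is the sum of three terms:

- a stochastic integral with quadratic variation at most $C$;
- a centered noise sum whose terms are bounded by $Cn^{-1/10}$;
- a remainder bounded by $C\sqrt\delta$, due to the drift and the truncation.

Let $\mathcal G_m$ be generated by $\mathcal F_{(m-4)\delta}$ and the noise up to time $(m-4)\delta$. The noise sums are independent of $\mathcal G_m\vee\mathcal F_1$. Color the dependency graph with at most $L+1$ colors, so that each color class is independent. Bernstein's inequality in each class and the exponential inequality for continuous martingales give
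$$\mathbb P\big(|U_m|+|\bar U_m|>x\sqrt\delta\mid\mathcal G_m\big)\le Ce^{-cx^2},\qquad0\le x\le\log n .\tag{6}$$
They also bound the conditional fourth moments of $U_m/\sqrt\delta$ and $\bar U_m/\sqrt\delta$.

Let $\lceil t\rceil_p$ be the first observation time of asset $p$ that is at least $t$, and put
$$\zeta_m=\delta^{-1}\Big(U_m^{(p)}\bar U_m^{(q)}-\int\varphi_m(\lceil t\rceil_p)\Sigma_t^{(pq)}dt\Big).$$
The function $\sum_{|j|\le2}\varphi_{m+j}$ equals one on $[(m-2)\delta,(m+2)\delta]$. Hence the integral above is the covariation of the two stochastic integrals. For the same reason, the two noise sums involve observations at least $\delta/2$ apart and are independent. It follows that $|\mathbb E[\zeta_m\mid\mathcal G_m]|\le C\sqrt\delta$.

By (6), the variables $\zeta'_m=\zeta_m\mathbb 1_{\{|\zeta_m|\le\log^2n\}}$ all equal $\zeta_m$ with high probability. Moreover,
$$\mathbb E[e^{c|\zeta_m'|}\mid\mathcal G_m]\le C,\qquad|\mathbb E[\zeta'_m\mid\mathcal G_m]|\le C\sqrt\delta .$$
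Since $\zeta_m'$ is $\mathcal G_{m+8}$-measurable, the martingale Bernstein inequality applies in each residue class modulo 8. A sum of $N$ consecutive terms, $\frac12\log n\le N\le1/\delta$, is therefore at most $C\sqrt{N\log n}$ in absolute value, except with probability $n^{-2}$.

There are $O(n)$ such sums, and the tents form a partition of unity. Thus, with high probability, every interval $I$ that is a union of blocks satisfies
$$\Big|h\sum_{k:\,kh\in I}\tilde\Sigma_k-\int_I\Sigma_t\,dt\Big|\le C\sqrt{h|I|}+C\delta\le C\sqrt{h|I|}.\tag{7}$$
The same argument applied to squares shows that $\sum_m(|U_m|^2+|\bar U_m|^2)\le Ch$ on every block. In particular $|\tilde\Sigma_k|\le T_0$, so the projection is inactive.

*Step 2: price jumps.* Let $v_k$ be the total variation of $J$ on block $k$ and put $\bar v_k=v_{k-1}+v_k+v_{k+1}$. By Step 1 and the Cauchy–Schwarz inequality, adding $J$ changes $\tilde\Sigma_k$ by at most $C(\bar v_k/\sqrt h+\bar v_k^2/h)$. The projection is a contraction into a ball of radius $T$. The change in $y$ on block $k$ is therefore at most
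$$CT(\xi_{k-1}+\xi_k+\xi_{k+1}),\qquad\xi_k=1\wedge(v_k/\sqrt h).$$

Assumption 1 gives $\mathbb E[\xi_k\mid\mathcal F_{kh}]\le L\sqrt h$, so $\mathbb E[e^{\theta\xi_k}\mid\mathcal F_{kh}]\le\exp(L\sqrt h\,e^\theta)$. For $N\le1/h$ consecutive blocks take $\theta=1+\frac12\log(1/(Nh))$. Then
$$\mathbb P\Big(\sum\xi_k>C\sqrt N\Big)\le\exp\big(-(C-eL)\theta\sqrt N\big).$$
Considering $N\le h^{-1/2}$ and $N>h^{-1/2}$ separately shows that $\theta\sqrt N\ge c\log n$. For large $C$, a union bound now shows that price jumps add at most $CTh\sqrt N=CT\sqrt{h|I|}$ to (7).

Finally, the incomplete blocks of an arbitrary interval contribute at most $CT\min(|I|,2h)\le CT\sqrt{h|I|}$. ∎

### A.2 Proofs of Theorem 1 and Corollary 1

Put $\gamma=\Gamma/100$. For $K_0$ large enough, Lemma 1 gives with high probability
$$\Big|\int_I(y-\Sigma)\Big|\le\sqrt{\gamma|I|}\quad\text{for all intervals }I .\tag{8}$$
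The rest of the argument is deterministic.

The estimator minimizes (2) among *all* step functions. Indeed, with the values held fixed, the criterion is affine in the position of a break inside a block. The break can therefore be moved at no cost until it meets a grid point or another break.

Fix $b$ and put $r=r(b)$ and $b'=\gamma/r^2\le b$. Since $r>w'_\Sigma(b)$, there is a partition into *cells* of length at least $b'$ on which $\Sigma$ oscillates by at most $r$. We keep the word *pieces* for the partition of $\hat\Sigma$. Write $\bar y_I$ for the mean of $y$ on $I$. The value of $\hat\Sigma$ on a piece $P$ is $\bar y_P$.

Let $v$ be any value of $\Sigma$ on a given cell. If $I$ lies in this cell and $|I|\le b'$, then (8) gives
$$|\bar y_I-v|\le r+\sqrt{\gamma/|I|}\le2\sqrt{\gamma/|I|}.\tag{9}$$
Suppose $I$ also lies in a piece $P$. Fitting $I$ separately adds at most two pieces, so optimality implies $|I|\,|\bar y_I-\bar y_P|^2\le2\Gamma$. Hence
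$$|\bar y_P-v|\le16.2\sqrt{\gamma/|I|}.\tag{10}$$

*Step 1: every piece has length at least $b'/40$.* Let $I$ lie in a cell, with $|I|<b'/40$. Let $P$ be a piece adjacent to $I$, and suppose that the cell extends at least $b'/3$ beyond $I$ on the side of $P$. Replacing the separate means on $I$ and $P$ by their common mean increases the squared error by
$$\mu=\frac{|I||P|}{|I|+|P|}|\bar y_I-\bar y_P|^2\le\min(|I|,|P|)\,|\bar y_I-\bar y_P|^2 .$$
If $|P|\le b'/3$, then $P$ lies in the cell and (9) gives $\mu\le16\gamma$. Otherwise, apply (10) to the part of $P$ of length $b'/3$ next to $I$. This gives
$$\sqrt\mu\le\big(2+16.2\sqrt{3/40}\big)\sqrt\gamma<6.5\sqrt\gamma .$$
In both cases $\mu<\Gamma/2$.

Now suppose that some piece is shorter than $b'/40$. If it lies in one cell, that cell extends at least $b'/3$ beyond it on one side. Merge it with its neighbor on that side. Otherwise its interior contains exactly one cell boundary. Split it there, which does not increase the squared error, and merge each part with its outer neighbor. In either case one piece disappears and the squared error rises by less than $\Gamma$. This contradicts optimality.

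*Step 2: the time change.* Call a cell boundary and a piece boundary *partners* if they are less than $b'/80$ apart. By Step 1, each boundary has at most one partner, and no other boundary lies between partners. Every interval of the common refinement of the two partitions is either a gap between partners or has length at least $b'/80$.

Let $\lambda$ send each partnered cell boundary to its partner, fix all unpartnered boundaries of either kind, and be linear in between. This is a time change with $|\lambda(t)-t|\le b'/80$.

Consider an interval between two consecutive nodes of $\lambda$. It lies in one cell, and its image lies in one piece $P$. This cell and $P$ share an interval of length $b'/80$. By (10), throughout the interval considered,
$$|\hat\Sigma_{\lambda(t)}-\Sigma_t|\le16.2\sqrt{80}\,r\le150r .$$
This proves (3).

*Step 3: jump locations.* If $|\Delta\Sigma_t|\ge400r$, then $t$ is a cell boundary. By (3), $\lambda(t)$ is a piece boundary, so the two are partners. Suppose the gap $G$ between them is non-empty. It lies in the cell on one side of $t$, and in the piece on the opposite side of $\lambda(t)$. From (3) and (10),
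$$\tfrac12|\Delta\Sigma_t|\le|\Delta\Sigma_t|-150r\le16.2\sqrt{\gamma/|G|},$$
which gives (4).

*Step 4: the pointwise bound.* Put $r=\operatorname{osc}(\Sigma;[s-b,s+b])+\sqrt{\Gamma/b}$ and $b'=\gamma/r^2$, and treat $[s-b,s+b]$ as a cell. By the one-cell case of Step 1, the piece containing $s$ has length at least $b'/40$. It therefore shares an interval of length $b'/80$ with the cell, and (10) proves (ii). ∎

For Corollary 1, set the coefficients to zero from a localizing stopping time onwards, so that Assumption 1 holds. Then apply (3) with $b=\sqrt\Gamma$ and use $w'_\Sigma(b)\to0$. ∎

### A.3 Proofs of Theorem 2(i) and Corollary 2

Since $\mathcal P_\beta\subset\mathcal P_1$ for $\beta<1$, assume $\beta\ge1$. Put $b=n^{-1/4}$ if $\beta=1$ and $b=h^{\beta/(1+\beta)}$ otherwise. Fix $\kappa\in(0,1)$ and let $x=(b/\kappa)^{1/(2\beta)}$, so that $bx^{-\beta}=\sqrt{\kappa b}$.

Jumps of $Z$ larger than $x$ have intensity at most $Lx^{-\beta}$. The probability that two of them are within distance $b$, or that one is within $b$ of an end of $[0,1]$, is at most
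$$L^2x^{-2\beta}b+2Lx^{-\beta}b=L^2\kappa+o(1).$$
Outside this event, cut $[0,1)$ at these jumps and subdivide it into cells with lengths in $[b,2b)$. Each cell lies in one of $O(1/b)$ deterministic intervals $[jb,(j+3)b]\cap[0,1]$. We bound the oscillation of the other components of $Z$ on these intervals.

The term $V$ and the compensator of the large jumps contribute at most $C\sqrt b$. The term $M^c$ contributes at most $C\sqrt{b\log n}$ on all the intervals, with high probability.

Let $M$ be a coordinate of the compensated sum of the jumps of size at most $x$. For $\theta>0$, the processes $\exp(\pm\theta M/x-e^\theta\langle M\rangle/x^2)$ are supermartingales. On one interval, $\langle M\rangle/x^2$ increases by at most $3L\sqrt b$. Taking $e^\theta=b^{-1/2}$ shows that $M$ moves more than $3x$ from its initial value with probability at most $Cb^{3/2}$. A union bound over the intervals yields
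$$w'_\Sigma(b)\le C\big(\sqrt{b\log n}+(b/\kappa)^{1/(2\beta)}\big)$$
with probability at least $1-L^2\kappa-o(1)$, uniformly over $\mathcal P_\beta$.

Each of $\sqrt{b\log n}$, $b^{1/(2\beta)}$, $\sqrt{\Gamma/b}$ and $b$ is $O(r_n(\beta))$. Theorem 1(i) and $\kappa\downarrow0$ prove the first claim. Doob's inequality gives $\operatorname{osc}(\Sigma;[s-b,s+b])=O_{\mathbb P}(\sqrt b)$ as $b\to0$. Theorem 1(ii) with $b=\sqrt h$ proves the second claim.

For Corollary 2, note that $r_n(2)=o(x_n)$. By (3), we have $N(2x_n)\le\hat N(x_n)\le N(x_n/2)$ with high probability, and the claim follows. ∎

### A.4 Proof of Theorem 2(ii) and (iii)

It suffices to treat $d=1$, because independent Brownian assets can be appended. Take $X_0=0$, no drift or price jumps, times $i/n$ and $N(0,1)$ noise. Let $P_f$ be the law of the data when the variance is the deterministic function $f$.

**Lemma 2.** *Let $I_1,\dots,I_M$ be intervals of length $\ell\ge n^{-1/2}$, at mutual distances at least $2/n$. Let $f,f_1,\dots,f_M$ take values in $[1,3]$, with $|f_i-f|\le x\mathbb 1_{I_i}$ and $x\le1/2$. Then*
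$$\chi^2\Big(M^{-1}\sum_iP_{f_i},\,P_f\Big)\le M^{-1}\exp(Cx^2\ell\sqrt n).$$

*Proof.* Enlarge each $I_i$ so that its ends lie on the observation grid. Consider the following more informative experiment. On $I_i$, observe the exact increment of $X$ together with the interior observations minus the value of $X$ at the left end. Elsewhere, observe all grid increments of $X$. These groups of observations are independent, and $f_i$ affects only the $i$-th. The $\chi^2$-distance is therefore at most $M^{-2}\sum_i\chi_i^2$, where $\chi_i^2$ refers to group $i$.

This group is Gaussian, of dimension $m\le n\ell+2$. Its covariance is $C_f+E$, where $E=\operatorname{diag}(1,\dots,1,0)$. With $S=(\min(j,k)/n)_{j,k\le m}$ we have $C_f\ge S$ and $-xS\le C_{f_i}-C_f\le xS$.

Let $A$ and $W$ be obtained from $C_{f_i}-C_f$ and $S$ by multiplying on both sides by $(C_f+E)^{-1/2}$. Then $0\le W\le I$ and $\operatorname{tr}[(xW-A)(xW+A)]\ge0$. Hence
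$$\operatorname{tr}A^2\le x^2\operatorname{tr}W\le x^2\operatorname{tr}[S(S+E)^{-1}]\le x^2\big(1+\operatorname{tr}[S(S+I)^{-1}]\big).$$
The last step holds because $S^{1/2}[(S+E)^{-1}-(S+I)^{-1}]S^{1/2}$ has rank one and norm at most one.

The eigenvalues of $S$ are
$$\Big(4n\sin^2\frac{(2j-1)\pi}{4m+2}\Big)^{-1}\le\frac{Cm^2}{nj^2}.$$
Thus $\operatorname{tr}A^2\le Cx^2\ell\sqrt n$. Since $\|A\|\le1/2$, we obtain $1+\chi_i^2=\det(I-A^2)^{-1/2}\le\exp(\operatorname{tr}A^2)$. ∎

For an estimator $\check\Sigma$ and $\rho>0$, put $G(f)=P_f(d_S(\check\Sigma,f)>\rho)$. If $d_S(f,f_i)>2\rho$ for all $i$ and the bound in Lemma 2 tends to zero, then
$$G(f)+M^{-1}\sum_iG(f_i)\ge1-o(1).\tag{11}$$
Below, $\Phi=2+\tanh$, the process $Z$ is independent of $B$, and $G(Z)$ abbreviates $G(\Phi(Z))$. The error probability is $p_n=\mathbb EG(Z)$.

**The case $\beta\le1$.** Let $\ell=n^{-1/4}$, $M=\lfloor n^{1/16}\rfloor$ and $x=\kappa\sqrt{\ell\log n}$, with $\kappa$ small. Divide $[0,1]$ into $M$ equal cells, and let $I_i$ be the central interval of length $\ell$ in cell $i$. Put $Z_t=\int_0^t\mathbb 1_{\cup I_i}\,dW$ for a Brownian motion $W$. Let $Z^i$ be $Z$ plus the tent of height $x$ supported on $I_i$.

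These shifts are orthogonal in the Cameron–Martin space, with squared norms $4\kappa^2\log n$. The mixture of the laws of the $Z^i$ thus has $\chi^2$-distance at most $n^{4\kappa^2}/M\to0$ from the law of $Z$. Consequently $M^{-1}\sum_i\mathbb EG(Z^i)=p_n+o(1)$.

We have $\sup|Z|\to0$ in probability. On a fraction $1-o_{\mathbb P}(1)$ of the cells, $Z$ oscillates by at most $x/4$. At the center of such a cell, $Z^i$ exceeds every value of $Z$ on the cell by at least $3x/4$. A time change that moves the center out of its cell costs at least $1/(2M)\gg x$. Hence, with high probability, $d_S(\Phi(Z),\Phi(Z^i))>x/2$ for all these $i$.

Since $x^2\ell\sqrt n=\kappa^2\log n$, inequality (11) applies to these indices, conditionally on $Z$, with $\rho=x/4$. Taking expectations gives $2p_n\ge1-o(1)$.

**The case $1<\beta<2$.** Let $Z$ be as in (iii), with Lévy measure $\nu$ and Poisson jump measure $\Pi$. Put $x=h^{1/(2+2\beta)}$ and $\ell=\kappa x^{2\beta}$, so that $x^2\ell\sqrt n\sim\kappa\log n$.

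A *candidate* is a jump $(u,z)$ with $u\in[1/4,3/4]$ and $z\in[x,2x]$. The number of candidates is Poisson with mean $m\asymp x^{-\beta}$. Given a candidate, $s\in(0,\ell)$ and $v\in[10x,11x]$, define
$$Z'=Z+v\,\mathbb 1_{[u-s,u)} .\tag{12}$$
This replaces the jump $z$ by the two jumps $v$ and $z-v$. We show that $Z'$ is often far from $Z$, and that such split jumps occur under the original law. We use the Mecke formula (Last and Penrose, 2018, Chapter 4): the expected sum over distinct points of a Poisson process equals the integral against their intensities, with those points added to the process.

*Step 1: good candidates.* The size of a jump means its modulus. Let $e=c_0x$, with $c_0<1$ to be chosen. Call a candidate at $u$ *good* if the following hold.

(a) On each side of $u$, the nearest jump of size greater than $3x$ exists and has size greater than $20x$.

(b) There are no two distinct jumps $(t,y)$ and $(t',y')$, with $|y|>20x$ and $|y|-2e\le|y'|\le|y|$, such that the convex hull of $\{t,t',u\}$ contains no jump of size greater than $|y|$.

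(c) No other candidate lies within $2\ell$ of $u$.

Given the candidate, the remaining jumps form a Poisson process with the original intensity. The probabilities of (a) and (c) tend to $(3/20)^{2\beta}$ and $1$. Write $\bar\nu(y)=\nu(\{|y'|>y\})$. The probability that (b) fails is at most
$$C\int_{20x}^1y^{-1-\beta}\cdot e\,y^{-1-\beta}\iint_{[0,1]^2}\exp\big(-\bar\nu(y)\max(|t-u|,|t'-u|)\big)\,dt\,dt'\,dy .$$
The inner integral is at most $C\min(1,\bar\nu(y)^{-2})\le Cy^{2\beta}$. The whole expression is therefore at most $Ce/x=Cc_0$.

For small $c_0$, the expected number of good candidates is thus at least $cm$, while its second moment is at most $Cm^2$. By the Paley–Zygmund inequality, there are $c_1,B_0>0$ such that the event
$$\mathcal E=\{\text{there are at least }c_1m\text{ good candidates, and }\sup|Z|\le B_0\}$$
has probability at least $c_1$ for large $n$.

*Step 2: separation.* Let the candidate in (12) be good, and suppose that $\sup|Z\circ\lambda-Z'|\le e$ for some time change $\lambda$. Then
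$$|\Delta Z_{\lambda(t)}-\Delta Z'_t|\le2e\quad\text{for all }t\in(0,1).\tag{13}$$

Consider an open interval containing $u$ whose ends are fixed by $\lambda$, starting with $(0,1)$. If it contains a jump of $Z$ of size greater than $20x$, let $(t,y)$ be its largest jump. This is also a jump of $Z'$. By (13), $Z$ has a jump of size at least $|y|-2e$ at $\lambda(t)$, which lies in the same interval. Condition (b) forces $\lambda(t)=t$. Cut the interval at $t$, keep the part containing $u$, and repeat.

After finitely many steps, the interval contains no jump of $Z$ of size greater than $20x$. By (a), it contains none of size greater than $3x$. But $|\Delta Z'_u|\ge8x$, which contradicts (13).

Since $\Phi'$ is bounded below on $[-B_0-1,B_0+1]$, there is $\rho=cx$ such that $d_S(\Phi(Z),\Phi(Z'))>2\rho$ on $\mathcal E$ for every good candidate.

*Step 3: comparison with the original law.* Let $\bar G(u,z)$ be the average of $G(Z')$ over $s$ and $v$, uniform on their ranges. For small $\kappa$, apply (11) on $\mathcal E$ to the good candidates with $s$ and $v$ fixed. Averaging over $s$ and $v$ and taking expectations gives
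$$c_1-o(1)\le p_n+\frac1{c_1m}\,\mathbb E\sum_{\text{candidates}}\bar G(u,z).\tag{14}$$

Apply the Mecke formula to the last sum, and change variables to the two new jumps $(u-s,v)$ and $(u,z-v)$. Their Lebesgue density is at most $Cx^{-1-\beta}/(\ell x)$. Both sizes lie in $[8x,11x]$, where $\nu\otimes\nu$ has density at least $cx^{-2-2\beta}$. Because $\nu$ is symmetric, $Z$ is the limit of the sums of its jumps, and $Z'$ is the same functional of the modified point process.

Let $\mathcal N$ count the pairs of jumps of $Z$ with sizes in $[8x,11x]$ that are at most $\ell$ apart. The bivariate Mecke formula gives
$$\frac1m\,\mathbb E\sum_{\text{candidates}}\bar G(u,z)\le\frac{Cx^\beta}{m\ell}\,\mathbb E[\mathcal N\,G(Z)]\le\frac C\kappa\,(\mathbb E\mathcal N^2)^{1/2}p_n^{1/2}.$$
Counting pairs of pairs with no, one or two common points yields
$$\mathbb E\mathcal N^2\le C\big(x^{-4\beta}\ell^2+x^{-3\beta}\ell^2+x^{-2\beta}\ell\big)\le C .$$
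Hence (14) becomes $c_1-o(1)\le p_n+C\sqrt{p_n}$, uniformly over estimators. This proves (iii) and completes the proof of (ii). ∎

### A.5 Proof of Theorem 3

**The divergence.** Let $k(\omega)$ be the Kullback–Leibler divergence of $N(0,A_1+\omega^2H^2)$ from $N(0,A_0+\omega^2H^2)$. Multiplying the Gaussian vectors by $H^{-1}$ gives
$$2k(\omega)=\operatorname{tr}\big[(R_0^2+\omega^2I)^{-1}(R_1^2-R_0^2)\big]-\log\frac{\det(R_1^2+\omega^2I)}{\det(R_0^2+\omega^2I)} .$$
For $r,r_0,r_1>0$ we have
$$\int_0^\infty\frac{d\omega}{r^2+\omega^2}=\frac\pi{2r},\qquad\int_0^\infty\log\frac{r_1^2+\omega^2}{r_0^2+\omega^2}\,d\omega=\pi(r_1-r_0).$$
Applying these identities to the eigenvalues yields
$$\frac1\pi\int_0^\infty k(\omega)\,d\omega=\frac14\operatorname{tr}\big[R_0^{-1}(R_1^2-R_0^2)\big]-\frac12\operatorname{tr}(R_1-R_0)=\frac D4 .\tag{15}$$
On compact sets of positive definite parameters, both $k(\omega)$ and the variance of the log-likelihood ratio are at most $C(1+\omega^2)^{-2}$. In particular, the Riemann sums for (15) converge uniformly on such sets.

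**Proof of (i).** *Step 1: spectral statistics.* Let $\varepsilon'>0$ be small, and fix integers $M,M'$ to be chosen below. On blocks of length $\ell=Mn^{-1/2}$, let $S_k$ be the vector of the spectral statistics of Reiß (2011) and Bibinger et al. (2014):
$$\sqrt{2/\ell}\sum_{i:\ t_i^{(p)}\in(k\ell,(k+1)\ell]}\sin\big(j\pi(t_i^{(p)}/\ell-k)\big)\big(Y_i^{(p)}-Y_{i-1}^{(p)}\big),\qquad j\le M',\ p\le d .$$
Define
$$Q_{A,H}=\bigotimes_{j\le M'}N\big(0,A+\pi^2j^2M^{-2}H^2\big),\qquad Q_t=Q_{\Sigma_t,H_t},$$
and write $Q\phi$ for the integral of $\phi$ under $Q$.

After summation by parts, each noise variable in $S_k$ has a coefficient of order $n^{-1/4}$. Delete the first $R+1$ noise terms of each asset, and the contribution of $X$ before time $k\ell$. Since the largest noise variable is $O_{\mathbb P}(n^{1/8})$, this changes $S_k$ by $O_{\mathbb P}(n^{-1/8})$ uniformly in $k$. The sums used below then change by $o_{\mathbb P}(1)$ uniformly, so we may analyze the modified vectors. Their noise is independent of the $\sigma$-field $\mathcal H_k$ generated by $\mathcal F_{k\ell}$ and the noise up to time $k\ell$.

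Since $\Sigma$ is invertible, we may take $\sigma=\Sigma^{1/2}$. For a block boundary $t_0$ and $\rho>0$, define the *frozen* statistics $S_l'$, $l\ell\ge t_0$, by replacing $\sigma_t$ with $\sigma_{t_0}$ whenever $|\sigma_t-\sigma_{t_0}|>\rho$. They agree with $S_l$ on every block without a replacement. For bounded Lipschitz $\phi$,
$$\big|\mathbb E[\phi(S_l')\mid\mathcal H_l]-Q_{t_0}\phi\big|\le C_\phi\rho+o(1),\tag{16}$$
uniformly over $0\le l\ell-t_0\le3\ell\log^2n$. To see this, consider the parts of $S_l'$ separately.

- By Itô's isometry, replacing the volatility by $\sigma_{t_0}$ throughout costs $C\rho$ in conditional $L^2$. The resulting Brownian part is conditionally Gaussian, with covariance $I_{M'}\otimes\Sigma_{t_0}+o(1)$.
- The noise part is independent of it and obeys the Lyapunov central limit theorem for $R$-dependent arrays. By orthogonality of the cosines, its covariance is $\operatorname{diag}(\pi^2j^2M^{-2})\otimes H_{t_0}^2+o(1)$.
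- The drift and the price jumps change the conditional expectation by $O(\sqrt\ell)$, by Assumption 1.

*Step 2: the rule.* Let $\Theta$ be the compact set of triples $(A_0,A_1,H)$ with eigenvalues in $[1/L,L]$ and $|A_1-A_0|\ge a$. By (15), we can choose $M$ and $M'$ so that on $\Theta$ the divergence of $Q_{A_1,H}$ from $Q_{A_0,H}$ is at least $(1-\varepsilon')MD/4$.

For a given triple, multiply the log-likelihood ratio by a smooth compactly supported cutoff and subtract a small positive constant. By dominated convergence, this yields a bounded Lipschitz function $\psi$ with
$$Q_{A_0,H}e^\psi<1,\qquad Q_{A_1,H}\psi>(1-2\varepsilon')MD/4 .$$
By continuity and compactness, there are finitely many pairs $(\psi_i,\mu_i)$ and a $\kappa>0$ such that each triple in $\Theta$ has an index $i$ with
$$Q_{A_0,H}e^{\psi_i}\le1-4\kappa,\qquad Q_{A_1,H}\psi_i\ge\mu_i+\kappa,\qquad\mu_i\ge(1-3\varepsilon')MD/4 .\tag{17}$$

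Put $W=\lceil\log^2n\rceil$ and $N_i=\lceil(\frac12+\varepsilon')\log n/\mu_i\rceil$. The rule raises an alarm at time $(k+N_i)\ell$ whenever both
$$\frac1W\sum_{l=k-W}^{k-1}e^{\psi_i(S_l)}\le1-2\kappa,\tag{18}$$
$$\sum_{l=k}^{k+N_i-1}\psi_i(S_l)\ge\Big(\frac12+\varepsilon'\Big)\log n .\tag{19}$$
Condition (18) checks that the score $\psi_i$ is valid for the current regime, so no covariance or noise level has to be estimated. Choose $\rho$ so that, for large $n$, the bound in (16) is at most $\kappa/2$ for all the functions $\psi_i$ and $e^{\psi_i}$.

*Step 3: false alarms.* Fix $(k,i)$ and freeze at $t_0=(k-W)\ell$. By (16) and Azuma's inequality, the frozen average in (18) is within $3\kappa/4$ of $Q_{t_0}e^{\psi_i}$, except with probability $2e^{-cW}$. Outside this exceptional event, (18) fails if $Q_{t_0}e^{\psi_i}>1-\kappa$.

On the complementary $\mathcal F_{t_0}$-measurable event, the products $\prod_le^{\psi_i(S_l')}$ form a supermartingale. The frozen version of (19), even with its threshold lowered by one, then has probability at most $Cn^{-1/2-\varepsilon'}$. There are $O(\sqrt n)$ pairs $(k,i)$. Hence, with high probability, an alarm occurs only if a replacement takes place in its window.

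Choose $a'$ so that jumps of $\Sigma$ smaller than $a'$ give jumps of $\sigma$ smaller than $\rho/2$. Since $\sigma$ is càdlàg, for large $n$ it stays within $\rho$ of its initial value on every window of length $2W\ell$ that contains no jump of $\Sigma$ of norm at least $a'$. This proves the second assertion of (i).

*Step 4: delay.* The jumps of norm at least $a$ occur at finitely many stopping times, so it suffices to treat one of them, $\tau\in(0,1)$. Choose an $\mathcal F_\tau$-measurable index $i$ satisfying (17) for $(\Sigma_{\tau-},\Sigma_\tau,H_\tau)$, and let $k=\lceil\tau/\ell\rceil$.

Since left limits exist, $Q_{(k-W)\ell}\to Q_{\Sigma_{\tau-},H_\tau}$. For large $n$, no replacement occurs in any block of (18) except possibly the last, which affects the average by $O(1/W)$. The Azuma bound of Step 3 holds for all $k$ simultaneously. The left side of (18) is therefore at most $1-3\kappa$ with high probability.

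Now freeze at the grid-valued stopping time $k\ell$. By right-continuity, with high probability no replacement occurs in the next $N_i$ blocks. By (16) and (17), the conditional means of the summands in (19) are at least $\mu_i+\kappa/2-o_{\mathbb P}(1)$. Chebyshev's inequality for bounded martingale differences then gives (19) with high probability. The delay is at most
$$(N_i+1)\ell\le(1+o(1))\,\frac{1+2\varepsilon'}{1-3\varepsilon'}\cdot\frac{2h}{D_\tau}.$$
Taking $\varepsilon'$ small enough completes the proof of (i).

**Proof of (ii).** Fix $\tau\in(0,1)$ and put $w=(1-\varepsilon)2h/D_\tau$ and $E_\tau=\{\tau\le\vartheta_n\le\tau+w\}$. Let $P_\tau$ and $P_\infty$ be the laws of the data up to time $\tau+w$, with and without the jump.

Define surrogate laws $\tilde P_\tau$ and $\tilde P_\infty$ as follows. For each observation time in $(\tau,\tau+w]$, replace $X^{(p)}_{t_i}$ by
$$\bar X_i^{(p)}=n_p\int_{t_{i-1}}^{t_i}X_t^{(p)}F_p'(t)\,dt .$$
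Given $X$, this is a Gaussian shift. For each asset, the $O(nw)$ shifts are independent centered Gaussian variables with variances $O(1/n)$. Fix $q>1$. Under either hypothesis, Jensen's inequality and Hölder's inequality across assets give
$$\int\Big(\frac{d\tilde P}{dP}\Big)^qdP\le\mathbb E\exp\Big(\frac{q(q-1)}2\sum_{p,i}\frac{(\bar X_i^{(p)}-X^{(p)}_{t_i})^2}{\eta_p}\Big)\to1 .$$
Consequently, for large $n$,
$$P_\tau(E_\tau)\le\tilde P_\tau(E_\tau)+o(1),\qquad\tilde P_\infty(E_\tau)\le2P_\infty(E_\tau)^{1-1/q}.\tag{20}$$
The second bound is uniform in $\tau$.

Put $H^\circ=(1-\varepsilon/2)H_\tau$. Consider the experiment that reveals $X$ on $[0,\tau]$ together with the process
$$(X_t-X_\tau)\,dt+n^{-1/2}H^\circ\,dB'_t,\qquad t\in[\tau,\tau+w],$$
where $B'$ is an independent Brownian motion. For large $n$, the surrogate data can be generated from this experiment by adding independent noise and averaging between observation times. This randomization is the same under both hypotheses.

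By the Karhunen–Loève expansion, the part after $\tau$ is equivalent to independent vectors
$$N\big(0,A+\omega_j^2(H^\circ)^2\big),\qquad\omega_j=\frac{\pi(j-1/2)}{w\sqrt n},\quad j\ge1,$$
with $A=A_1$ or $A=A_0$. Under the jump hypothesis, the log-likelihood ratio has variance $O(\log n)$. By (15), its mean is
$$(1+o(1))\,\frac{w\sqrt n\,D_\tau}{4(1-\varepsilon/2)}=(1+o(1))\,\frac{1-\varepsilon}{1-\varepsilon/2}\cdot\frac{\log n}2 .$$
It is therefore at most $(\frac12-\frac\varepsilon4)\log n$ with high probability. A change of measure and (20) give
$$P_\tau(E_\tau)\le o(1)+2n^{1/2-\varepsilon/4}P_\infty(E_\tau)^{1-1/q}.$$

Since $w\le Ch$ uniformly in $\tau$, Fubini's theorem gives $\int_0^1P_\infty(E_\tau)\,d\tau\le Ch$. By dominated convergence and Jensen's inequality,
$$\int_0^1P_\tau(E_\tau)\,d\tau\le o(1)+Cn^{1/2-\varepsilon/4}h^{1-1/q}.$$
This tends to zero for $q>2/\varepsilon$. ∎
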